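# A short proof of the a priori bound on condition numbers in interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jarre bounded the condition number of the normal equations of interior-point methods for linear and semidefinite programs (with Nesterov-Todd scaling) by $n^2/(\sigma\epsilon)^2$. The bound assumes orthonormal constraints, iterates in the "$-\infty$-norm" neighborhood of the central path with parameter $\sigma$, and a cosine of at least $\epsilon$ between the primal and the dual iterate. This note derives the bound in a few lines from the scalar inequality $\tau\le\sqrt\lambda\le\lambda/\tau$ for $\lambda\ge\tau^2>0$. An example shows that it is asymptotically sharp as $\epsilon\to0$ for every dimension $n\ge3$. As a supplement, the exact worst case under the same assumptions is determined for $n\geq 3$.

**Key words:** Condition number, interior-point method, Nesterov-Todd scaling.

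## 1 Introduction

The a priori bound of Jarre [1, Lemmas 1 and 2] is proved by a single argument that covers linear and semidefinite programs and relies on no quoted result beyond elementary linear algebra. Section 2 recalls the linear case and gives the example for sharpness. The bound is proved in Section 3.1. Section 3.2 contains a refinement that is not needed for the results of [1].

For semidefinite programs, the proof in [1] first treats points on the central path. It then quotes the inequality between the harmonic, geometric and arithmetic matrix means from [2], rescales the iterates so as to compare the scaling matrix with the worse conditioned of the two, and bounds the condition number of that iterate by an eigenvector argument. The mean inequality is also the tool used in [5, Proposition 4] for estimating the eigenvalues of the scaling matrix. Below, all of these steps are replaced with one two-sided inequality, (5), which is read off from the definition of the scaling matrix.

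### 1.1 Notation

The notation follows [1]. On the space $\mathcal S^n$ of symmetric $n\times n$-matrices, $X\bullet S=\mathrm{trace}(XS)$ is the scalar product, $\|X\|_F$ the associated norm, and $\|X\|_2\le\|X\|_F$ the spectral norm. We write $X\succ0$ for a positive definite matrix and $X\preceq Y$ when $Y-X$ is positive semidefinite. Vectors carry the Euclidean norm. For a linear map of full rank, "cond" is the ratio of its largest to its smallest singular value. Throughout, $\sigma,\epsilon\in(0,1]$. (For $\epsilon>1$ the assumptions below cannot hold, by the Cauchy-Schwarz inequality.)

## 2 Linear programming

### 2.1 The setting

For a linear program with constraints $Ax=b$, $x\ge0$, where $A\in\mathbb R^{m\times n}$, an interior-point step from an iterate $x,s>0$ requires the solution of a system with the matrix $AD^2A^T$, where $D^2=\mathrm{Diag}(x_i/s_i)$. With $\mu:=x^Ts/n$, the assumptions of [1] are

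$$x_is_i\ge\sigma\mu\quad(1\le i\le n)\qquad\text{and}\qquad x^Ts\ge\epsilon\|x\|\|s\|. \tag{1}$$

The first one defines the "$-\infty$-norm" neighborhood. The second one says that the angle condition in the geometric stopping test of [1] is not yet strictly satisfied. It will follow from Section 3.1 that (1) implies $\mathrm{cond}(AD^2A^T)\le n^2/(\sigma\epsilon)^2$ when $A$ has orthonormal rows.

### 2.2 A worst-case example

The next example modifies the one in [1] so that $n$ need not tend to infinity. Set

$$q:=\frac{n(1-\epsilon)}{\sigma\epsilon}.$$

**Lemma 1:** Let $n\ge3$, and let $\kappa\ge1$ satisfy $(\kappa-1)^2\le q\kappa$. Then there are $x,s>0$ satisfying (1) and a matrix $A$ with orthonormal rows such that $\mathrm{cond}(AD^2A^T)=\kappa^2$. In particular, the choice $\kappa=1+q$ gives

$$\mathrm{cond}(AD^2A^T)>(1-\epsilon)^2\,\frac{n^2}{\sigma^2\epsilon^2}. \tag{2}$$

**Proof:** Let the rows of $A$ be the first two unit vectors, and let

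$$x:=(\kappa,1,\gamma,\dots,\gamma)^T,\qquad s:=(1,\kappa,\gamma,\dots,\gamma)^T,\qquad \gamma^2:=\kappa\,\frac{n/\sigma-2}{n-2}\ge\kappa,$$

with $\gamma>0$. Then $x^Ts=n\kappa/\sigma$, so that $x_is_i\ge\kappa=\sigma\mu$. Moreover,

$$\|x\|\|s\|=x^Ts+(\kappa-1)^2\le x^Ts+q\kappa=x^Ts/\epsilon .$$

Thus (1) holds, and $AD^2A^T=\mathrm{Diag}(\kappa,1/\kappa)$. □

## 3 Semidefinite programs

Now let the constraints be $\mathcal AX=b$, $X\succeq0$, where $(\mathcal AX)_i=A^{(i)}\bullet X$ for $1\le i\le m$. The "rows" $A^{(i)}\in\mathcal S^n$ are orthonormal precisely when the adjoint $\mathcal A^*y=\sum_iy_iA^{(i)}$ is an isometry. At an iterate $X,S\succ0$, the Nesterov-Todd direction [3] is computed from a system with the matrix $\mathcal A\mathcal D_W\mathcal A^*$, where

$$M:=S^{1/2}XS^{1/2},\qquad W:=S^{-1/2}M^{1/2}S^{-1/2},\qquad\mathcal D_W[Z]:=WZW.$$

With $\mu:=X\bullet S/n$, the assumptions read

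$$X^{1/2}SX^{1/2}\succeq\sigma\mu I\qquad\text{and}\qquad X\bullet S\ge\epsilon\|X\|_F\|S\|_F. \tag{3}$$

Section 2 is the diagonal case. Indeed, take $X=\mathrm{Diag}(x)$ and $S=\mathrm{Diag}(s)$, and place the $i$-th row of $A$ on the diagonal of $A^{(i)}$. Then (3) becomes (1), and $\mathcal A\mathcal A^*=AA^T$, $W=D$, $\mathcal A\mathcal D_W\mathcal A^*=AD^2A^T$.

### 3.1 The bound

**Theorem 1** (Jarre [1])**:** If $\mathcal A$ has orthonormal rows and $X,S\succ0$ satisfy (3), then

$$\mathrm{cond}(\mathcal A\mathcal D_W\mathcal A^*)\le\frac{n^2}{\sigma^2\epsilon^2}. \tag{4}$$

The bound is asymptotically sharp, already for linear programs: for any $n\ge3$ and any $\sigma$, it is attained up to the factor $(1-\epsilon)^2$.

**Proof:** Let $\tau:=\sqrt{\sigma\mu}$. The matrices $M$ and $X^{1/2}SX^{1/2}$ are both similar to $XS$. Hence each eigenvalue $\lambda$ of $M$ satisfies $\lambda\ge\tau^2$, and therefore $\tau\le\sqrt\lambda\le\lambda/\tau$. This means that $\tau I\preceq M^{1/2}\preceq M/\tau$. Multiplication by $S^{-1/2}$ on both sides gives

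$$\tau S^{-1}\preceq W\preceq X/\tau. \tag{5}$$

So the eigenvalues $w_1\ge\dots\ge w_n$ of $W$ lie between $\tau/\|S\|_2$ and $\|X\|_2/\tau$, and

$$\frac{w_1}{w_n}\le\frac{\|X\|_2\|S\|_2}{\sigma\mu}\le\frac{X\bullet S}{\epsilon\sigma\mu}=\frac{n}{\sigma\epsilon}.$$

For a unit vector $y$, the matrix $Z:=\mathcal A^*y$ has $\|Z\|_F=1$. Writing $Z$ in an orthonormal eigenbasis of $W$, we obtain

$$y^T\mathcal A\mathcal D_W\mathcal A^*y=Z\bullet WZW=\sum_{i,j}w_iw_jZ_{ij}^2\in[w_n^2,\,w_1^2]. \tag{6}$$

Thus $\mathrm{cond}(\mathcal A\mathcal D_W\mathcal A^*)\le(w_1/w_n)^2$, which proves (4). Sharpness is (2). □

The reduction (6) to the condition number of $W$ is also made in [1]. Inequality (5) is the matrix form of the componentwise estimates used there for linear programs, and it is not claimed to be new in itself. It is equivalent to $V\succeq\tau I$ for the scaled iterate $V=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$ of the Nesterov-Todd theory [3], whose eigenvalues are known to be the square roots of those of $XS$; see [4] for a related geometric interpretation of this scaling. The simplification lies in applying (5) directly, so that the condition numbers of $X$ and $S$ never enter.

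The extension in [1] to general constraints follows in the same way.

**Corollary 1:** If the rows of $\mathcal A$ are merely linearly independent and $X,S\succ0$ satisfy (3), then (4) holds with the additional factor $\mathrm{cond}(\mathcal A)^2$ on the right. For $n\ge3$ and any prescribed value of $\mathrm{cond}(\mathcal A)$, this bound is attained up to the factor $(1-\epsilon)^2$ by a linear program.

**Proof:** The interval in (6) is now multiplied by $\|Z\|_F^2$, which lies between the squares of the extreme singular values of $\mathcal A$. For sharpness, multiply the first row of $A$ in Lemma 1 by the prescribed value. □

### 3.2 The exact worst case

The example of Lemma 1 is in fact extremal. Let

$$\kappa_*:=1+\frac q2+\sqrt{q+\frac{q^2}{4}}$$

be the larger root of $(\kappa-1)^2=q\kappa$.

**Lemma 2:** Let $n\ge3$. The maximum of $\mathrm{cond}(\mathcal A\mathcal D_W\mathcal A^*)$ over all $\mathcal A$ with (any number of) orthonormal rows and all $X,S\succ0$ satisfying (3) equals $\kappa_*^2$.

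**Proof:** By Lemma 1 the value $\kappa_*^2$ is attained. By (6) it remains to show that $\kappa:=w_1/w_n$ satisfies $(\kappa-1)^2\le q\kappa$.

We work in an orthonormal eigenbasis of $W$. The definition of $W$ gives $X=WSW$, that is, $X_{ij}=w_iw_jS_{ij}$. The numbers $X_{ij}S_{ij}$ are therefore nonnegative, their sum is $n\mu$, and $X_{ii}S_{ii}=(X_{ii}/w_i)^2\ge\tau^2$ by (5). Subtract $\tau^2$ from the two numbers with indices $(1,1)$ and $(n,n)$, leave the others unchanged, and call the results $p_{ij}\ge0$. Then

$$\|X\|_F^2=\tau^2w_1^2+\tau^2w_n^2+\sum_{i,j}p_{ij}\,w_iw_j,\qquad
\|S\|_F^2=\frac{\tau^2}{w_n^2}+\frac{\tau^2}{w_1^2}+\sum_{i,j}\frac{p_{ij}}{w_iw_j}.$$

The Cauchy-Schwarz inequality, with the terms paired in this order, and (3) yield

$$\frac{n\mu}{\epsilon}\ge\|X\|_F\|S\|_F\ge\tau^2\kappa+\frac{\tau^2}{\kappa}+(n\mu-2\tau^2)=n\mu+\sigma\mu\,\frac{(\kappa-1)^2}{\kappa}.$$

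This is the required inequality $(\kappa-1)^2\le q\kappa$. □

## References

[1] F. Jarre, A priori bounds on the condition numbers in interior-point methods, Technical Report, Universität Düsseldorf (2015), https://optimization-online.org/2015/08/5052/.

[2] J.D. Lawson and Y. Lim, The geometric mean, matrices, metrics, and more, *The American Mathematical Monthly* 108(9) (2001) pp. 797–812.

[3] Y.E. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM Journal on Optimization* 8(2) (1998) pp. 324–364.

[4] M.J. Todd, Largest dual ellipsoids inscribed in dual cones, *Mathematical Programming* 117 (2009) pp. 425–434.

[5] R.Y. Zhang and J. Lavaei, Modified interior-point method for large-and-sparse low-rank semidefinite programs, arXiv:1703.10973 (2017).
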